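# A Short Existence Proof for Generalized Ky Fan Inequality Problems with Trifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hou, Gong and Yang proved that the generalized Ky Fan inequality problem on a compact convex set is solvable when the trifunction is $C$-continuous, $(-C)$-continuous, nonnegative on the diagonal and properly $C$-quasiconvex in its last variable. Here $C$ is any closed convex cone, the spaces are locally convex, the parameter space is quasicomplete, and the constraint and parameter maps are respectively continuous and upper semicontinuous, with nonempty compact convex values. We give a short proof of this theorem, which applies the Kakutani-Fan-Glicksberg theorem to a map whose required properties can be read off from its definition. The proof uses no vector minimization, scalarization or continuous selection, and the ordered space need not be locally convex.

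**Keywords** Generalized Ky Fan inequality problems · Fixed-point theorems · Upper sets · Cone continuity · Proper quasiconvexity

## 1 Introduction

In what follows, $X$ and $Y$ are real locally convex Hausdorff spaces and $Z$ is a real topological vector space. We fix a closed convex cone $C\subset Z$ and write $z_1\le z_2$ for $z_2-z_1\in C$.

Consider nonempty sets $E\subset X$ and $D\subset Y$, set-valued maps $S:E\to 2^E$ and $T:E\to 2^D$, and a trifunction $f:E\times D\times E\to Z$. The generalized Ky Fan inequality problem, which goes back to [1], asks for $(\bar x,\bar y)\in E\times D$ with

$$\bar x\in S(\bar x),\qquad \bar y\in T(\bar x),\qquad f(\bar x,\bar y,u)\ge 0,\quad \forall u\in S(\bar x). \tag{1}$$

Fu [2] treated a problem of this kind by scalarization, assuming that the dual cone of $C$ has a weak\* compact base. Hou, Gong and Yang [3, Theorem 3.1] removed that assumption. They apply the Kakutani-Fan-Glicksberg theorem to the set of points at which $f(x,y,\cdot)$ attains a least value on $S(x)$. Since the order is only partial, it takes work to show that such points exist: they use a connectedness lemma, an induction and a compactness argument. Further arguments show that these points form a convex set and define a closed map.

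The same fixed-point theorem is used for related strong vector problems in [4, 5]. In the scalar case, Cotrina and Zúñiga [6] apply it to the solution map of an auxiliary equilibrium problem, under a convexity assumption in the first variable and with the help of a second existence theorem.

Another route is to regard $\{u: f(x,y,u)\notin C\}$ as a preference set and to invoke an equilibrium theorem for abstract economies [7–9]; see [10] for this approach to vector problems. The work then lies in the equilibrium theorem, whose proof requires a distance function, a continuous selection or an approximation of the set-valued maps.

In this paper we prove the theorem of [3] directly. For an open neighborhood $V$ of $0$, we test whether all values of $f(x,y,\cdot)$ on $S(x)$ lie in the *closed* set $\overline{C+V}$. If they do, we keep all of $S(x)$. If they do not, we keep the points of $S(x)$ whose values lie outside the *open* set $C+V$. The resulting map has a closed graph and nonempty convex values, and its fixed points pass the test. It remains only to shrink $V$.

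Defining a map by two such cases is an idea from equilibrium theory, found in Gale and Mas-Colell [11] and in Yannelis and Prabhakar [8], where one branch is a continuous selection. Passing from approximate to exact solutions by compactness is also classical [9, 12]. Our contribution is the observation that the pair $C+V$, $\overline{C+V}$ supplies a suitable branch with no construction at all. We know of no simpler self-contained proof of the theorem.

Section 2 collects the definitions, the standard results that we quote and one elementary lemma. Section 3 contains the proof. In Sect. 4 we recover a sharper inequality that the argument of [3] also yields.

## 2 Preliminaries

Let $F$ be a set-valued map between topological spaces. It is upper semicontinuous iff $\{w:F(w)\subset O\}$ is open for every open set $O$. It is lower semicontinuous iff $\{w:F(w)\cap O\ne\emptyset\}$ is open for every open set $O$. It is continuous iff it has both properties. A locally convex space is quasicomplete iff its closed bounded subsets are complete.

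We quote the following three results, all of which are also used in [3].

- **(F1)** An upper semicontinuous map with compact values in a Hausdorff space has a closed graph and sends compact sets to compact sets [13, Chap. 17].
- **(F2)** In a quasicomplete locally convex Hausdorff space, the closed convex hull of a compact set is compact [14, Chap. II].
- **(F3)** (Kakutani-Fan-Glicksberg [12, 15].) Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. If $F:K\to2^K$ has a closed graph and nonempty convex values, then $w\in F(w)$ for some $w\in K$.

In the next three statements, $G$ is a subset of a topological vector space and $g:G\to Z$ is a function.

**Definition 2.1** ([16]) The function $g$ is *$C$-continuous* iff, for each $w_0\in G$ and each neighborhood $V$ of $0$ in $Z$, we have $g(w)\in g(w_0)+V+C$ for all $w\in G$ near $w_0$.

**Definition 2.2** ([17]) For convex $G$, the function $g$ is *properly $C$-quasiconvex* iff, whenever $u$ lies on a segment $[u_1,u_2]\subset G$, we have $g(u)\le g(u_1)$ or $g(u)\le g(u_2)$.

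We call $Q\subset Z$ an *upper set* iff $Q+C\subset Q$. The following routine lemma restates the definitions in terms of upper sets.

**Lemma 2.1** *Let $Q\subset Z$ be an upper set.*

(a) *If $g$ is $C$-continuous and $Q$ is open, then $g^{-1}(Q)$ is open in $G$.*

(b) *If $g$ is $(-C)$-continuous and $Q$ is closed, then $g^{-1}(Q)$ is closed in $G$.*

(c) *If $G$ is convex and $g$ is properly $C$-quasiconvex, then $G\setminus g^{-1}(Q)$ is convex.*

*Proof* (a) If $g(w_0)\in Q$, Definition 2.1 with $V=Q-g(w_0)$ gives $g(w)\in Q+C\subset Q$ for $w$ near $w_0$.

(b) The set $Z\setminus Q$ is an open upper set for the cone $-C$, so (a) applies to it.

(c) If $u\in[u_1,u_2]$ and $g(u)\in Q$, then $g(u_i)\in g(u)+C\subset Q$ for $i=1$ or $i=2$. □

Let $\mathcal V$ be the family of open neighborhoods of $0$ in $Z$. For $V\in\mathcal V$, the set $C+V$ is an open upper set containing $C$. Its closure is also an upper set, because translations are continuous. Moreover,

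$$\bigcap_{V\in\mathcal V}\overline{C+V}=C. \tag{2}$$

Indeed, if $z\notin C$, choose $V\in\mathcal V$ such that $z-V-V$ misses the closed set $C$. Then the neighborhood $z-V$ of $z$ misses $C+V$.

## 3 Existence of Solutions

The following is [3, Theorem 3.1], except that $Z$ is not required to be locally convex or Hausdorff.

**Theorem 3.1** *Let $X,Y$ be real locally convex Hausdorff spaces, with $Y$ quasicomplete, and let $C$ be a closed convex cone in a real topological vector space $Z$. Let $E\subset X$ be nonempty, compact and convex, and let $D\subset Y$ be nonempty, closed and convex. Let $S:E\to2^E$ be continuous with nonempty closed convex values, and let $T:E\to2^D$ be upper semicontinuous with nonempty compact convex values. Let $f:E\times D\times E\to Z$ be both $C$-continuous and $(-C)$-continuous, and assume that:*

(i) *$f(x,y,x)\ge0$ whenever $x\in E$ and $y\in T(x)$.*

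(ii) *$f(x,y,\cdot)$ is properly $C$-quasiconvex on $E$ for every $(x,y)\in E\times D$.*

*Then problem (1) has a solution.*

*Proof* By (F1) and (F2), $K:=E\times\overline{\operatorname{co}}\,T(E)$ is a nonempty compact convex subset of $E\times D$. By (F1), $S$ and $T$ have closed graphs, so

$$\Delta:=\{(x,y)\in K: x\in S(x),\ y\in T(x)\}$$

is compact. For $V\in\mathcal V$, put

$$\Sigma_V:=\{(x,y)\in K: f(x,y,u)\in\overline{C+V},\ \forall u\in S(x)\}.$$

(I) *$\Sigma_V$ is closed.* Let $(x,y)\in K\setminus\Sigma_V$, and pick $u\in S(x)$ with $f(x,y,u)\notin\overline{C+V}$. By Lemma 2.1(b), there are open neighborhoods $N$ of $(x,y)$ in $K$ and $O$ of $u$ in $E$ such that $f(N\times O)$ misses $\overline{C+V}$. Since $S$ is lower semicontinuous, we may shrink $N$ so that $S(x')$ meets $O$ for all $(x',y')\in N$. Then $N$ misses $\Sigma_V$.

(II) *$\Sigma_V$ meets $\Delta$.* Define $A:K\to2^E$ by

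$$A(x,y):=\begin{cases} S(x), & (x,y)\in\Sigma_V,\\[2pt] \{u\in S(x): f(x,y,u)\notin C+V\}, & (x,y)\notin\Sigma_V.\end{cases}$$

The values of $A$ are nonempty by the definition of $\Sigma_V$, and convex by (ii) and Lemma 2.1(c). The graph of $A$ consists of the points $(x,y,u)\in K\times E$ satisfying

$$u\in S(x)\quad\text{and}\quad\big[\,(x,y)\in\Sigma_V\ \text{ or }\ f(x,y,u)\notin C+V\,\big].$$

These three conditions define closed sets, by (F1), (I) and Lemma 2.1(a) respectively. Hence $A$ has a closed graph, and (F3) applies to the map $(x,y)\mapsto A(x,y)\times T(x)$ on $K$.

Let $(x,y)$ be a fixed point. It lies in $\Delta$, and (i) gives $f(x,y,x)\in C\subset C+V$. As $x\in A(x,y)$, the second case in the definition of $A$ cannot hold. Thus $(x,y)\in\Sigma_V$.

(III) *Conclusion.* The sets $\Sigma_V\cap\Delta$ are nonempty and compact, and $\Sigma_{V\cap V'}\subset\Sigma_V\cap\Sigma_{V'}$. They therefore have a common point $(\bar x,\bar y)$, which solves (1) by (2). □

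*Remark 3.1* The proof uses no connectedness argument, functional on $Z$, maximum theorem or partition of unity. In particular, Lemma 2.1 of [3] and the existence of least values, which is step (I) of the proof there, are not needed in any form.

*Remark 3.2* Quasicompleteness of $Y$ can be dropped by using Himmelberg's theorem [18] in place of (F3). That theorem gives a fixed point for any upper semicontinuous map $F:K\to2^K$ with nonempty closed convex values, where $K$ is a nonempty convex subset of a locally convex Hausdorff space and $F(K)$ lies in a compact subset of $K$. Take $K:=E\times D$ in the proof above. The map in (II) has a closed graph and takes its values in the compact set $E\times T(E)$, so it is upper semicontinuous. The set $\Delta$ is closed in $E\times T(E)$, so it is still compact. Nothing else changes.

The next example shows what the neighborhood $V$ achieves.

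*Example 3.1* Let $E=[0,1]$, $S(x)=E$, $D=T(x)=\{0\}$, $Z=\mathbb R$, $C=[0,\infty)$ and $f(x,0,u)=u-x$. If we replace $V$ by $\{0\}$ in the definition of $A$, then $A(x,0)=[0,x)$ for $x>0$, and the graph is not closed. For $V=(-\varepsilon,\varepsilon)$ with $0<\varepsilon<1$, we get $A(x,0)=[0,1]$ for $x\le\varepsilon$ and $A(x,0)=[0,x-\varepsilon]$ for $x>\varepsilon$. This graph is closed, and the fixed points form the interval $[0,\varepsilon]$, which shrinks to the solution $\bar x=0$.

## 4 An Application

The argument of [3] produces a solution at which $f(\bar x,\bar y,\cdot)$ attains a least value on $S(\bar x)$; see inequality (13) there. This conclusion follows from Theorem 3.1, so nothing is lost by avoiding minimization in the proof.

**Corollary 4.1** *Assume all the hypotheses of Theorem 3.1 except (i). Then there is $(\bar x,\bar y)\in E\times D$ with $\bar x\in S(\bar x)$, $\bar y\in T(\bar x)$ and*

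$$f(\bar x,\bar y,\bar x)\le f(\bar x,\bar y,u),\quad\forall u\in S(\bar x).$$

*Proof* Put $h(x,y,u):=f(x,y,u)-f(x,y,x)$. The class of functions that are both $C$-continuous and $(-C)$-continuous is closed under differences and under precomposition with continuous maps, so it contains $h$. Also $h(x,y,x)=0$. Finally, $h(x,y,\cdot)$ differs from $f(x,y,\cdot)$ by a constant, so it is properly $C$-quasiconvex. Apply Theorem 3.1 to $h$. □

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
2. Fu, J.Y.: Generalized vector quasi-equilibrium problems. Math. Methods Oper. Res. **52**, 57–64 (2000)
3. Hou, S.H., Gong, X.H., Yang, X.M.: Existence and stability of solutions for generalized Ky Fan inequality problems with trifunctions. J. Optim. Theory Appl. **146**, 387–398 (2010)
4. Long, X.J., Huang, N.J., Teo, K.L.: Existence and stability of solutions for generalized strong vector quasi-equilibrium problem. Math. Comput. Model. **47**, 445–451 (2008)
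5. Chen, B., Huang, N.J., Wen, C.F.: Existence and stability of solutions for generalized symmetric strong vector quasi-equilibrium problems. Taiwan. J. Math. **16**, 941–962 (2012)
6. Cotrina, J., Zúñiga, J.: A note on quasi-equilibrium problems. arXiv:1709.06215 (2017)
7. Shafer, W., Sonnenschein, H.: Equilibrium in abstract economies without ordered preferences. J. Math. Econ. **2**, 345–348 (1975)
8. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econ. **12**, 233–245 (1983)
9. Ionescu Tulcea, C.: On the approximation of upper semi-continuous correspondences and the equilibriums of generalized games. J. Math. Anal. Appl. **136**, 267–289 (1988)
10. Lin, L.J., Chen, L.F., Ansari, Q.H.: Generalized abstract economy and systems of generalized vector quasi-equilibrium problems. J. Comput. Appl. Math. **208**, 341–353 (2007)
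11. Gale, D., Mas-Colell, A.: An equilibrium existence theorem for a general model without ordered preferences. J. Math. Econ. **2**, 9–15 (1975)
12. Fan, K.: Fixed-point and minimax theorems in locally convex topological linear spaces. Proc. Natl. Acad. Sci. USA **38**, 121–126 (1952)
13. Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis, 3rd edn. Springer, Berlin (2006)
14. Schaefer, H.H.: Topological Vector Spaces. Springer, New York (1980)
15. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Am. Math. Soc. **3**, 170–174 (1952)
16. Luc, D.T.: Theory of Vector Optimization. Lecture Notes in Economics and Mathematical Systems, vol. 319. Springer, Berlin (1989)
17. Ferro, F.: A minimax theorem for vector-valued functions. J. Optim. Theory Appl. **60**, 19–31 (1989)
18. Himmelberg, C.J.: Fixed points of compact multifunctions. J. Math. Anal. Appl. **38**, 205–207 (1972)
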